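# Testing conditional independence and identifying policy effects from one binary auxiliary series under a persistent hidden state

Claude

*Autonomous unpublished manuscript*

We study policy evaluation in a stationary time series when the policy maker reacts to a hidden Markov state, which the policy may in turn move. The econometrician sees a noisy, possibly binary, auxiliary series. It has no effect of its own, and its conditional distribution separates the states that the policy rule treats differently. Our main assumption is persistence: the controls can repeat their value under a status quo policy, and when they do, every nonconstant function of the hidden state is positively autocorrelated. With overlap and regularity conditions, we prove that dynamic policy effects are point identified. We also prove that conditional independence holds whenever the observed history adds nothing to the controls in predicting policy. The state space, policy rule and measurement mechanism are unknown, and neither a complete proxy nor reversible dynamics is required. Both conclusions fail if slightly negative autocorrelations are allowed, even for smooth injective transitions. For a parametric propensity score we give a consistent test with finite-sample level. For models without controls, under uniform persistence, overlap, mixing and smoothness, we give an estimator whose logarithmic rate cannot be improved in general.

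**KEYWORDS**

auxiliary variable, causal inference, economic policy evaluation, hidden state, nonparametric identification

## 1 | INTRODUCTION

Macroeconomic policies are seldom randomized, so their effects must be learned from a single historical record. Angrist and Kuersteiner (2011) and Angrist, Jordà, and Kuersteiner (2018) do this by modeling the policy rule. Their approach rests on conditional independence (CI): given the observed controls, the policy choice is independent of the potential outcomes. CI is in doubt whenever the policy maker sees more of the economy than the econometrician does.

Cai, Fang, Lin, and Tang (2024) proposed a test of CI for time series. They assume an auxiliary variable that is independent of policy given the controls and a potential outcome. CI then implies that this variable does not help to predict policy. Three difficulties remain. As their Remark 1 acknowledges, the assumption conditions on future shocks and is hard to justify. The implication runs in one direction, so a true null hypothesis does not establish CI. Finally, a rejection leaves the policy effect unknown.

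We address all three in a model where policy responds to a hidden state and may change its course. The auxiliary variable is a noisy reading of the current state, such as the sign of a survey balance. The main assumption is that the state is positively autocorrelated while the status quo lasts. Under the relevance and regularity conditions of Section 2, one binary auxiliary series then identifies the policy effect at every horizon, even if the confounder is continuous. Its history also yields a null hypothesis that implies CI.

The idea is as follows. Many independent readings of the same state would reveal the confounder. A spell of unchanged policy supplies many readings, but the state moves between them, and the continuation of the spell is itself selected on the state. We remove both distortions at once, by extrapolating the gaps between readings to zero. One universal sequence of weights does this for every persistent model.

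Existing methods ask more of the proxies. Kuroki and Pearl (2014) and Miao, Geng, and Tchetgen Tchetgen (2018) use two proxies with rank or completeness conditions. With a single proxy, Xu and Gretton (2023) assume deterministic outcomes, and Vollmer, Pfister, and Weichwald (2026) assume a known, complete error mechanism. The closest dynamic results are those of Hu and Shum (2012), Tennenholtz, Shalit, and Mannor (2020), and Bennett and Kallus (2024). They allow policy to move the hidden state, but impose invertibility, completeness or bridge conditions on a fixed window of observations. A window with finitely many values cannot be complete for a continuous state.

For hidden Markov models without policy, Alexandrovich, Holzmann, and Leister (2016) showed that distinct emission laws suffice for an ergodic finite chain with an invertible transition matrix. Gassiat, Le Corff, and Lehéricy (2020) treat continuous states under additive noise. Williams (2019) controls for a fixed confounder with a growing number of binary proxies. Separating measurement error from true change by comparing lags goes back at least to Heise (1969), and our weights come from the classical proof of the mean ergodic theorem. To our knowledge, identification by persistence under selection and feedback is new. So is the example showing that invertibility, which suffices for finite chains, does not suffice here.

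Section 2 presents the model, the identification results and the test. Section 3 treats estimation, Section 4 gives examples, and Section 5 concludes. Proofs are in the Appendix.

## 2 | IDENTIFICATION AND TESTING PROCEDURES

### 2.1 | Framework

We observe $O_t=(M_t,A_t,B_t,Y_{t+1})$. The controls $M_t$ have support $\mathcal M\subset\mathbb R^q$, the policy $B_t$ lies in $\{b_0,\dots,b_J\}$, and the outcome is real. The auxiliary variable $A_t$ and the hidden state $U_t$ lie in standard Borel spaces, the second of which is unknown. The process $(U_t,O_t)$ is strictly stationary.

**Assumption 1.** Given the past and $(M_t,U_t)=(m,u)$, the variables $A_t$ and $B_t$ are drawn independently from $\kappa(\cdot|m,u)$ and $\pi(\cdot|m,u)$. Given these as well, $(Y_{t+1},M_{t+1},U_{t+1})$ is drawn from a kernel $Q(\cdot|m,u,B_t)$.

**Definition 1.** Let each draw use its own independent random number. The potential outcome $Y_{t,\nu}(b)$ is the value of $Y_{t+\nu}$ when $B_t$ is replaced by $b$ and all random numbers are kept. Write $\mathcal Y_t(b)=(Y_{t,\nu}(b))_{\nu\ge1}$ and $\mathcal Y_t=(Y_{t+\nu})_{\nu\geq1}$.

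The dynamic policy effects are $\lambda_{j,\nu}=E[Y_{t,\nu}(b_j)-Y_{t,\nu}(b_0)]$, whenever the means exist. CI, which we do not assume, states that
$$\mathcal Y_t(b)\perp\!\!\!\perp B_t\mid M_t\quad\text{for all }b. \tag{1}$$

Define the *signal* $S_t=\kappa(\cdot|M_t,U_t)$. For binary $A_t$, it is the unobserved number $P(A_t=1|M_t,U_t)$.

**Assumption 2.** For each $b$, almost surely $\pi(b|M_t,U_t)=\pi_b(M_t,S_t)>0$ for some measurable function $\pi_b$.

For example, the state may have any dimension if policy depends on it through one index and $P(A_t=1|M_t,U_t)$ is strictly monotone in that index.

Throughout, we suppose that
$$Q(dy,dm',du'|m,u,b)=\Lambda(dm')\,Q_{m,b,m'}(u;dy,du').$$
Here $\Lambda$ is a fixed $\sigma$-finite measure with support $\mathcal M$, and the mass of $Q_{m,b,m'}(u;\cdot)$ is bounded in $u$. For bounded continuous $h$, put
$$T^h_{m,b,m'}f(u)=\pi(b|m,u)\int h(y)f(u')\,Q_{m,b,m'}(u;dy,du').$$

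For each $m$ the researcher designates a status quo policy $b(m)$. Write
$$T_m=T^1_{m,b(m),m}=d_mP_m,\qquad d_m=T_m1.$$
Thus $d_m(u)$ is the probability, or density, that the status quo is chosen and the controls repeat. The Markov kernel $P_m$ moves the hidden state when this happens.

**Assumption 3** (Persistence). For every $m$, $d_m>0$, and there is a probability measure $\mu_m$ such that $P_m$ is bounded on $L^2(\mu_m)$ and
$$\int f\,P_mf\,d\mu_m>0\quad\text{for every nonzero real }f\in L^2(\mu_m). \tag{2}$$

**Remark 1.** If $\mu_m$ is invariant for $P_m$, then (2) says exactly that every nonconstant square-integrable function of the state has positive first-order autocorrelation. This holds for the following stationary dynamics, with semigroups taken strongly continuous.

(i) A reversible continuous-time process sampled at a fixed interval. Here $P=e^{\mathcal L}$ with $\mathcal L$ self-adjoint, so (2) follows from the spectral theorem. This covers stationary scalar diffusions and the Gaussian AR(1) process with positive coefficient.

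(ii) Any chain that stays put with probability at least $h>1/2$. Here $\langle f,Pf\rangle\ge(2h-1)\|f\|^2$.

(iii) Any continuous-time Markov process run for an unobserved standard exponential amount of time in each period. Here $P=(I-\mathcal L)^{-1}$, and $g=Pf$ gives $\langle f,Pf\rangle=\|g\|^2-\langle\mathcal Lg,g\rangle>0$.

Cases (ii) and (iii) need not be reversible. No persistence is asked of transitions outside the status quo. The condition $d_m>0$ allows first lags among the controls, but excludes several lags of one series. Section 2.4 returns to that case.

Let $\omega_m$ be the law of $U_t$ given $M_t=m$, and let $\kappa_m^C$ denote multiplication by $\kappa(C|m,\cdot)$. A *path function* from $m_0$ is a bounded function of $u$ of the form
$$F=\kappa^{C_0}_{m_0}T^{h_0}_{m_0,b^0,m_1}\cdots\kappa^{C_{n-1}}_{m_{n-1}}T^{h_{n-1}}_{m_{n-1},b^{n-1},m_n}\kappa^{C_n}_{m_n}\pi(b^n|m_n,\cdot),\qquad n\ge0.$$

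**Assumption 4.**

(i) For every $m$, $\int d_m^{-1}d\mu_m<\infty$, and $\omega_m$ has a $\mu_m$-density in $L^2(\mu_m)$.

(ii) For every path function, $\omega_{m_0}(F)$ is continuous in $(m_0,\dots,m_n)$.

Part (ii) asks for continuity of the densities of the observed data. It is automatic when $\mathcal M$ is discrete.

### 2.2 | Identification

A quantity is *identified* if it takes the same value in any two models that satisfy the stated assumptions and give $(O_t)$ the same law. Their hidden state spaces may differ.

**Theorem 1.** *Under Assumptions 1, 3 and 4, the joint law of $(S_t,O_t,O_{t+1},\dots)$ is identified. If $\mathcal M$ is discrete, the law of the whole process $(S_t,O_t)_{t\in\mathbb Z}$ is identified.*

The proof is constructive. Define weights $c_{n,j}$ by
$$r_n(z)=1-\frac1{n^2}\sum_{i=0}^{n^2-1}\Big(1-\frac zn\Big)^i=\sum_{j\ge1}c_{n,j}z^j. \tag{3}$$
Suppose there are no controls, $A_t\in\{0,1\}$, and the status quo is $b_0$. Let $Z_t$ be a fixed bounded function of $(O_t,O_{t+1},\dots)$. For gaps $j_1,\dots,j_k\ge1$, put $\tau_l=j_1+\dots+j_l$ and
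$$\Gamma(j_1,\dots,j_k;Z)=E\big[A_0A_{\tau_1}\cdots A_{\tau_{k-1}}\,I\{B_0=\dots=B_{\tau_k-1}=b_0\}\,Z_{\tau_k}\big].$$
These moments are observable. Lemma 2 in the Appendix gives
$$E[S_0^kZ_0]=\lim_{n\to\infty}\sum_{j_1,\dots,j_k\ge1}c_{n,j_1}\cdots c_{n,j_k}\,\Gamma(j_1,\dots,j_k;Z). \tag{4}$$
Since the signal can be treated as observed, it can serve as a control.

**Theorem 2.** *Under Assumptions 1–4, the law of $(M_t,S_t,B_t,\mathcal Y_t(b))$ is identified for every $b$. In particular, the observed law determines whether (1) holds, and it determines*
$$\lambda_{j,\nu}=E\left[Y_{t+\nu}\left(\frac{I\{B_t=b_j\}}{\pi_{b_j}(M_t,S_t)}-\frac{I\{B_t=b_0\}}{\pi_{b_0}(M_t,S_t)}\right)\right].$$
*If $\mathcal M$ is discrete, the law of the outcomes under any finite sequence of imposed policies is also identified.*

### 2.3 | Testing statistic

Let $G_t=(A_t,O_{t-1},O_{t-2},\dots)$ and $p(b|m)=\omega_m(\pi(b|m,\cdot))$. Consider
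$$\mathcal H_0:\ P(B_t=b\mid M_t,G_t)=p(b|M_t)\ \text{ a.s. for all }b,$$
against its negation $\mathcal H_1$. For binary policy, this is the hypothesis of Cai et al. (2024) with the observed history added to $A_t$.

**Theorem 3.** *Under Assumptions 1–4, $\mathcal H_0$ holds if and only if $\pi(\cdot|M_t,U_t)=p(\cdot|M_t)$ almost surely. In particular, $\mathcal H_0$ implies (1).*

**Remark 2.** The null can be stronger than (1), because policy may respond to hidden variation that is irrelevant to outcomes. The two coincide under monotonicity. Suppose that $U_t$ is scalar, the cumulative policy probabilities are monotone in $u$, and some $E[Y_{t,\nu}(b)|M_t,U_t=u]$ is strictly monotone in $u$. Under (1), each cumulative probability has zero covariance with this regression, given $M_t$. Two such monotone functions are uncorrelated only if the first is constant.

To test $\mathcal H_0$, take a parametric propensity score $p(b|m;\theta)$ that is continuous in $\theta$ on a compact set $\Theta$. For each $\ell$, fix increasing finite partitions that generate the $\sigma$-field of $(M_t,A_t,O_{t-1},\dots,O_{t-\ell})$. Enumerate as $q_1,q_2,\dots$ all forecast distributions for $B_t$ that have positive rational values and are constant on the cells of one such partition. A rule forecasts uniformly until its lags are available. Following the universal inference method of Wasserman, Ramdas, and Balakrishnan (2020), set
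$$R_N=\frac{\sum_{j\ge1}2^{-j}\prod_{t=1}^Nq_j(B_t|M_t,G_t)}{\sup_{\theta\in\Theta}\prod_{t=1}^Np(B_t|M_t;\theta)}.$$

**Theorem 4.**

*(1) Under $\mathcal H_0$, with a correctly specified propensity score, $P(\sup_NR_N\ge1/\alpha_0)\le\alpha_0$ for every $\alpha_0\in(0,1)$.*

*(2) Under $\mathcal H_1$, if $(O_t)$ is ergodic, $\liminf_N N^{-1}\log R_N>0$ almost surely.*

The level holds for every $J$ and every dimension of $M_t$. By Theorem 3, the test is consistent against every ergodic model that satisfies Assumptions 1–4 and violates CI. We do not claim uniform power.

### 2.4 | An extension

With several lags among the controls, only constant histories can repeat. For discrete outcomes this is enough, provided the signal determines the state.

**Assumption 5.** The variable $X_t=(B_t,Y_{t+1})$ takes finitely many values, and $M_t=(X_{t-1},\dots,X_{t-\ell})$. Moreover:

(i) $k(x|m,u)=P(X_t=x|M_t=m,U_t=u)$ is bounded away from zero.

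(ii) Given $(M_t,U_t)$ and $X_t=x$, the next state has law $P_x(U_t,\cdot)$. Each $P_x$ satisfies (2) for an invariant law $\mu_x$. The law of $U_t$ and $\mu_x$ have bounded densities with respect to each other.

(iii) $\kappa(\cdot|m,u)$ does not depend on $m$ and is one-to-one in $u$.

**Theorem 5.** *The conclusions of Theorems 1–3 hold under Assumptions 1 and 5.*

## 3 | ESTIMATION

Suppose there are no controls and $A_t\in\{0,1\}$. Fix $b$ and $\nu$. We estimate $\vartheta=E[Y_{t,\nu}(b)]$ from $O_1,\dots,O_N$. Put $w(s)=1/\pi_b(s)$ and $g(s)=E[Y_{t,\nu}(b)|S_t=s]$.

For $c\in(0,1)$ and $K,\alpha,\beta>0$, let $\mathcal C$ be the class of models that satisfy Assumptions 1, 2 and 6.

**Assumption 6.**

(i) Outcomes are bounded by one in absolute value, and all policy probabilities are at least $c$.

(ii) The transition $P$ under $b_0$ has an invariant law $\mu$ with $\int fPf\,d\mu\ge c\int f^2d\mu$ for all $f\in L^2(\mu)$. The law $\omega$ of $U_t$ satisfies $\|d\omega/d\mu\|_{L^2(\mu)}\le K$.

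(iii) $(O_t)$ is absolutely regular, with coefficient at most $K(1-c)^t$ at lag $t$.

(iv) On $[0,1]$, $w$ and $g$ have Hölder norms at most $K$, of orders $\alpha$ and $\beta$ respectively.

Let $W_i(z)=c^2z(1-c^2z)^i$ and $L=\lfloor(\log N)/8\rfloor$. To estimate $E[S_0^kZ_0]$ for $k\ge1$, expand
$$\sum_{i_1+\dots+i_k\le L}W_{i_1}(z_1)\cdots W_{i_k}(z_k),\qquad i_1,\dots,i_k\ge0, \tag{5}$$
and replace each monomial $z_1^{j_1}\cdots z_k^{j_k}$ by the sample analogue of $\Gamma(j_1,\dots,j_k;Z)$. For $k=0$, use the sample mean. Linearity then defines $\widehat E[h(S)Z]$ for polynomials $h$.

Let $D=\lfloor c_0\log N\rfloor$. Let $\mathcal P_D$ be the polynomials of degree at most $D$ that are bounded by $D$ in absolute value on $[0,1]$. Writing $I_b=I\{B_t=b\}$ and $Y=Y_{t+\nu}$, define
$$\widehat g\in\arg\min_{h\in\mathcal P_D}\big\{\widehat E[h^2I_b]-2\widehat E[hI_bY]\big\},\qquad \widehat w\in\arg\min_{h\in\mathcal P_D}\big\{\widehat E[h^2I_b]-2\widehat E[h]\big\},$$
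$$\widehat\vartheta=\widehat E[\widehat g]+\widehat E[\widehat wI_bY]-\widehat E[\widehat w\,\widehat g\,I_b].$$
This is the augmented weighting formula of Robins, Rotnitzky, and Zhao (1994), applied to moments of the unobserved signal.

**Theorem 6.**

*(1) For a sufficiently small $c_0>0$, depending only on $c$,*
$$\sup_{\mathcal C}E|\widehat\vartheta-\vartheta|=O\big((\log N)^{-(\alpha+\beta)}\big).$$
*In a model of $\mathcal C$ where $w$ or $g$ is analytic near $[0,1]$, the risk is $O(N^{-\gamma})$ for some $\gamma>0$.*

*(2) Let $J=2$, $b=b_1$, $\nu=1$, $c\le1/4$ and $K\ge10$. There is $c'>0$ such that, for all large $N$, every estimator has maximum risk over $\mathcal C$ at least $c'(\log N)^{-(\alpha+\beta)}$.*

The estimator does not use $\alpha$ or $\beta$.

## 4 | EXAMPLES

**Example 1.** Consider a stationary solution of
$$U_{t+1}=\rho U_t+\delta B_t+\xi_{t+1},\qquad A_t=I\{U_t+\eta_t>0\},$$
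with $0<\rho<1$ and no controls. The shocks are independent, $\xi_t\sim\mathcal N(0,\sigma^2)$, and $\eta_t$ has a strictly increasing distribution function. The policy $B_t\in\{0,1\}$ follows a logit in $U_t$. The outcome $Y_{t+1}$ is any function of $(U_t,B_t,U_{t+1})$ and fresh noise.

Assumptions 1–3 hold with status quo $0$ and $\mu=\mathcal N(0,v)$, where $v=\sigma^2/(1-\rho^2)$. The inverse logit probability is $\mu$-integrable. For the density condition, write $U_{t+1}=\rho V_t+\Delta_t+\xi_{t+1}$. Here $V_t\sim\mu$, $|\Delta_t|\le|\delta|/(1-\rho)$, and $\xi_{t+1}$ is independent of $(V_t,\Delta_t)$. For any $\tau>\sigma$, the corresponding shifts of the $\mathcal N(0,\sigma^2)$ density are dominated by one multiple of the $\mathcal N(0,\tau^2)$ density. Hence the density of $U_t$ is dominated by a multiple of a centered normal density with variance below $2v$. This verifies Assumption 4.

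The effects are therefore identified without knowledge of any of these functional forms, even if all three observed series are binary.

**Example 2.** Persistence makes the status quo transition and its adjoint injective. The finite-state theory suggests that injectivity alone might suffice, but it does not.

**Theorem 7.** *For every $\varepsilon\in(0,1)$ there is a model without controls that satisfies Assumptions 1–4, except for inequality (2), and has these properties.*

*(1) The state lies in an interval and has a smooth positive transition density. The transition operator and its adjoint are injective on $L^2$.*

*(2) Every nonconstant square-integrable function of the state has first-order autocorrelation greater than $-\varepsilon$.*

*(3) The variables $A_t,B_t,Y_{t+1}$, $t\in\mathbb Z$, are mutually independent fair coins.*

*(4) The effect is $\lambda_{1,1}=1-2/\sqrt3\ne0$, and CI fails.*

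A model with one hidden state generates the same data, satisfies all the assumptions and has zero effect. So the bound zero on autocorrelations cannot be lowered in Theorem 2 or Theorem 3.

## 5 | CONCLUSION

If the hidden state is persistent under the status quo, a relevant auxiliary series can take the place of a complete proxy. Under our assumptions it gives a null hypothesis that implies CI, and it identifies the policy effects when CI fails.

The results have limits. Persistence is maintained rather than tested, and it excludes, for example, a Gaussian state that rotates by a fixed nonzero angle each period. The noise in the auxiliary series must be conditionally independent over time and have no effect of its own. Fully nonparametric estimation is slow, so in samples of macroeconomic size the main use of Theorem 2 is to show that a fitted state-space model does not owe its identification to functional form. Several lags of a continuous outcome among the controls remain an open case.

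## APPENDIX. MATHEMATICAL PROOFS

Hilbert spaces are real, and constants $C$ may change from line to line. Let $\Phi$ be the class of functions $\phi(s)=s(C_1)\cdots s(C_k)$ of a probability measure $s$. It is closed under products, contains $1$ and generates the $\sigma$-field of the signal. At a given $m$, we regard $\phi$ as the function $u\mapsto\phi(\kappa(\cdot|m,u))$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $T$ be a bounded operator on a Hilbert space with $\langle Tf,f\rangle>0$ for all $f\ne0$. Then the operators $r_n(T)$ are uniformly bounded and converge strongly to the identity.*

*Proof.* Positivity gives
$$\|(I-T/n)f\|^2\le(1+\|T\|^2/n^2)\|f\|^2.$$
Hence $\|(I-T/n)^i\|\le C_T:=e^{\|T\|^2/2}$ for $i\le n^2$. So $E_n=I-r_n(T)$ has norm at most $C_T$. Summing the geometric series,
$$E_nT=n^{-1}\{I-(I-T/n)^{n^2}\},$$
which has norm at most $(1+C_T)/n$. Thus $E_n\to0$ on the range of $T$. This range is dense, because any $f$ orthogonal to it has $\langle Tf,f\rangle=0$. The uniform bound extends the convergence to the whole space. ∎

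**Lemma 2.** *Suppose Assumptions 3 and 4(i) hold at $m$, and let $H_m=L^2(d_m^{-1}\mu_m)$. Then $H_m$ contains the bounded functions, and $\omega_m$ is a continuous linear functional on it. For bounded $f$ and $\phi(s)=s(C_1)\cdots s(C_k)$,*
$$\sum_{j_1,\dots,j_k\ge1}c_{n,j_1}\cdots c_{n,j_k}\ \kappa_m^{C_1}T_m^{j_1}\cdots\kappa_m^{C_k}T_m^{j_k}f\ \longrightarrow\ \phi f\quad\text{in }H_m. \tag{A1}$$

*Proof.* Drop the subscript $m$ and let $\bar d=\sup d<\infty$. Bounded functions lie in $H$ because $1/d$ is integrable. We have $\|f\|_{L^2(\mu)}^2\le\bar d\,\|f\|_H^2$, so $\omega$ is continuous by the Cauchy–Schwarz inequality. Also,
$$\|Tf\|_H^2=\int d\,(Pf)^2\,d\mu\le\bar d^{\,2}\|P\|^2\|f\|_H^2.$$
The weight in $H$ cancels the selection factor $d$, so that
$$\langle Tf,f\rangle_H=\int f\,Pf\,d\mu>0\qquad(f\neq0).$$
Lemma 1 therefore applies. The left side of (A1) equals $\kappa^{C_1}r_n(T)\cdots\kappa^{C_k}r_n(T)f$. Each $\kappa^{C}$ is a contraction, and finite products of uniformly bounded, strongly convergent operators converge strongly. ∎

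*Proof of Theorem 1.* Let $F$ be a path function and $\psi$ a bounded measurable function. By Assumption 1,
$$\begin{aligned}&E\Big[\phi(S_0)\,\psi(M_0,\dots,M_n)\prod_{i\le n}I\{A_i\in C_i,B_i=b^i\}\prod_{i<n}h_i(Y_{i+1})\Big]\\&\qquad=\int\psi\ \omega_{m_0}(\phi F)\ P(M_0\in dm_0)\,\Lambda(dm_1)\cdots\Lambda(dm_n).\end{aligned}\tag{A2}$$
Taking $\phi=1$ shows that the observed law determines $\omega_{m_0}(F)$ almost everywhere. The integrating measure has full support, so Assumption 4(ii) determines it everywhere.

Apply (A1) at $m_0$ with $f=F$. Since all $j_l\ge1$, each term on the left is a multiple of a path function. Integrating against $\omega_{m_0}$ shows that $\omega_{m_0}(\phi F)$ is identified. Hence so is (A2), for all $\phi\in\Phi$. The monotone class theorem gives the first claim.

Now let $\mathcal M$ be discrete. Consider the expectations (A2), with $\psi$ the indicator of a sequence of controls, and allow factors $\phi_i(S_i)$ at several dates. We use induction on the number of such dates. With none, the expectation is observable.

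Otherwise let $t$ be the first such date, with $M_t=m$. The expectation equals $\zeta(\phi_tf)$, where $f$ is bounded and
$$\zeta(f)=E[Z\,I\{M_t=m\}f(U_t)]$$
for a bounded function $Z$ of earlier observations. Since $|\zeta(f)|\le C\omega_m(|f|)$, the functional $\zeta$ is continuous on $H_m$. By (A1), $\zeta(\phi_tf)$ is a limit of known linear combinations of expectations of the same type, with one signal date fewer. These are identified by the induction hypothesis. The monotone class theorem and stationarity complete the proof. ∎

### A.2 Proof of Theorem 2

By Definition 1, $\mathcal Y_t(b)$ is a function of $(M_t,U_t)$ and of random numbers other than the one used for $B_t$. Therefore
$$P\{B_t=b'\mid M_t,U_t,\mathcal Y_t(b)\}=\pi(b'|M_t,U_t)=\pi_{b'}(M_t,S_t). \tag{A3}$$
In particular $\pi_{b'}(M_t,S_t)=P(B_t=b'|M_t,S_t)$, which is identified by Theorem 1. For bounded $\psi$, two applications of (A3) give
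$$E[\psi(M_t,S_t,\mathcal Y_t(b))I\{B_t=b'\}]=E\Big[\psi(M_t,S_t,\mathcal Y_t)\,I\{B_t=b\}\,\frac{\pi_{b'}(M_t,S_t)}{\pi_b(M_t,S_t)}\Big].$$
The right side is identified by Theorem 1. Summing over $b'$ yields the law of $\mathcal Y_t(b)$ and the formula for $\lambda_{j,\nu}$.

Finally, impose $b^0,\dots,b^n$ at dates $0,\dots,n$. By Assumptions 1 and 2, the resulting process has density
$$\prod_{i\le n}\frac{I\{B_i=b^i\}}{\pi_{b^i}(M_i,S_i)}$$
with respect to the original one. For discrete controls, the second part of Theorem 1 identifies the joint law of this density and the outcomes. ∎

### A.3 Proof of Theorem 3

If $\pi(\cdot|M_t,U_t)=p(\cdot|M_t)$, then Assumption 1 gives $\mathcal H_0$, and (A3) gives (1).

Conversely, assume $\mathcal H_0$, and put $f_m=\pi(b|m,\cdot)-p(b|m)$. Let $V$ be any product of factors $\kappa^CT^h$ along a sequence $m_0,\dots,m_n$. By $\mathcal H_0$ at date $n$ and (A2),
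$$\omega_{m_0}(Vf_{m_n})=0 \tag{A4}$$
almost everywhere. The left side is continuous by Assumption 4(ii), whose case $n=0$ gives continuity of $p(b|\cdot)$. Thus (A4) holds everywhere, and in particular along constant sequences.

Lemma 2 now gives $\omega_m(\phi f_m)=0$ for all $m$ and all $\phi\in\Phi$. This means that $E[\pi(b|M_t,U_t)|M_t,S_t]=p(b|M_t)$. By Assumption 2, the left side equals $\pi(b|M_t,U_t)$. ∎

### A.4 Proof of Theorem 4

(1) Replace the supremum in $R_N$ by the value at the true parameter. This gives an upper bound on $R_N$. Under $\mathcal H_0$, the bound is a nonnegative supermartingale starting at one. The maximal inequality for such processes proves the claim.

(2) Let $e_0$ and $e_1$ be the conditional entropies of $B_t$ given $M_t$ and given $(M_t,G_t)$. Under $\mathcal H_1$, $e_1<e_0$. Martingale convergence along the partitions and lags gives
$$\sup_jE\log q_j(B_t|M_t,G_t)=-e_1.$$
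By the ergodic theorem, $N^{-1}$ times the log numerator of $R_N$ has lower limit at least $-e_1$.

For each $\theta$, Gibbs' inequality gives $E\log p(B_t|M_t;\theta)\le-e_0$. Fix $\epsilon>0$. By continuity and monotone convergence, $\theta$ has a neighborhood $\mathcal V$ with
$$E\sup_{\theta'\in\mathcal V}\log p(B_t|M_t;\theta')\le-e_0+\epsilon.$$
Cover $\Theta$ by finitely many such neighborhoods and apply the ergodic theorem to each. Letting $\epsilon\downarrow0$ gives $\liminf N^{-1}\log R_N\ge e_0-e_1>0$. ∎

### A.5 Proof of Theorem 5

By Assumption 5(iii), we may identify each state with its signal. Let $\omega$ be the law of $U_t$, and let $c>0$ be a lower bound for $k$. Then $P(M_t=m)\ge c^\ell$, so $\omega_m\le c^{-\ell}\omega$. Invariance of $\mu_x$ and the density bounds give $\omega P_x\ge\omega/C$. Hence, for $m=(x_1,\dots,x_\ell)$,
$$\omega_m\ge c^\ell\,\omega P_{x_\ell}\cdots P_{x_1}\ge\omega/C.$$
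All of $\omega$, $\omega_m$ and $\mu_x$ thus define the same space $L^2$, with equivalent norms. By (2), each one-step operator $k(x|m,\cdot)P_x$ is bounded and injective on this space and has dense range.

At the constant history $m_x=(x,\dots,x)$, Lemma 2 applies to $k(x|m_x,\cdot)P_x$. Taking $f=1$ shows that the closed span of the path functions from $m_x$ contains $\Phi$, and so is all of $L^2$. Every history leads to $m_x$ in $\ell$ steps, each with dense range. So the path functions from any $m$ have dense span.

Take two models with the same observed law, and mark the second by primes. Lemma 2 gives $\omega_{m_x}(\phi F)=\omega'_{m_x}(\phi F')$ for corresponding path functions. Hence $\omega_{m_x}=\omega'_{m_x}$, the two $L^2$ spaces coincide, and $F=F'$ for all path functions from $m_x$. In particular, $k(x|m_x,\cdot)=k'(x|m_x,\cdot)$. Prefixing one step $x$ to a path then gives $P_xF=P'_xF$. By density, $P_x=P'_x$.

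Call $m$ *matched* if all corresponding path functions from $m$ agree. Suppose $m$ is matched, and let $m^+$ be its successor after $x$. Then $k(x|m,\cdot)=k'(x|m,\cdot)$, and
$$k(x|m,\cdot)P_x(F-F')=0$$
for path functions from $m^+$. By injectivity, $m^+$ is matched. Starting from a constant history, we find that every history is matched, so $k=k'$.

The functionals $\omega_m$ and $\omega'_m$ agree on the path functions from $m$, and so they are equal. The two models therefore give $(S_t,O_t)_t$ the same law. Assumption 2 holds automatically, and the argument of A.2 applies.

Under $\mathcal H_0$, let $V$ be the product of one-step operators along a path from $m_x$ to $m$. Equation (A4) and Lemma 2 give $\omega_{m_x}(\phi Vf_m)=0$ for all $\phi$. Thus $Vf_m=0$, and $f_m=0$ by injectivity. The other implications follow as in A.3. ∎

### A.6 Proof of Theorem 6

We use three classical facts (DeVore & Lorentz, 1993).

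- A function with bounded Hölder norm of order $\alpha$ on $[0,1]$ has polynomial approximations of degree $D$ with uniform error $O(D^{-\alpha})$.
- For a function analytic near $[0,1]$, this error decreases geometrically.
- The Chebyshev polynomial $\mathsf T_n$ satisfies $|(1-x^2)^{j/2}\mathsf T_n^{(j)}(x)|\le C_jn^j$ on $[-1,1]$.

*Upper bound.* Let $T=\pi_{b_0}P$ act on $H=L^2(\pi_{b_0}^{-1}\mu)$. The computations in Lemma 2 give
$$\|T\|\le1,\qquad\langle Tf,f\rangle_H\ge c^2\|f\|_H^2,\qquad|\omega(f)|\le K\|f\|_H.$$
Hence $\|I-c^2T\|\le\varrho:=(1-c^4)^{1/2}$. It follows that $\|W_i(T)\|\le\varrho^i$ and $\sum_{i\ge0}W_i(T)=I$.

Let $Z\in\{1,I_b,I_bY\}$ and $f(u)=E[Z_0|U_0=u]$, so that $\|f\|_H\le c^{-1/2}$. Writing $\kappa$ for multiplication by the signal,
$$E[S_0^kZ_0]=\sum_{i_1,\dots,i_k\ge0}\omega\big(\kappa W_{i_1}(T)\cdots\kappa W_{i_k}(T)f\big).$$
The terms omitted in (5) contribute at most $C\varrho^{L/2}(1-\sqrt\varrho)^{-k}$.

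There are at most $2^{L+k}$ retained index vectors. The coefficients belonging to each have absolute sum at most $2^L$. For $k\le2D$, each $\Gamma$ is the mean of a variable bounded by one that depends on $O(\log N)$ consecutive observations. By Assumption 6(iii), its sample mean has variance $O(\log N/N)$.

Since $4^L\le N^{1/5}$, the moment estimates have mean absolute error at most $CC_1^kN^{-\gamma_0}$. Here $C_1$ and $\gamma_0>0$ depend only on $c$.

An element of $\mathcal P_D$ has Chebyshev coefficients at most $2D$ in absolute value. The monomial coefficients of $\mathsf T_j(2s-1)$ have absolute sum $\mathsf T_j(3)\le6^j$. So the element's monomial coefficients have absolute sum at most $3D\,6^D$.

Let $\Delta$ be the largest error, over arguments in $\mathcal P_D$, in the two criteria and in the formula defining $\widehat\vartheta$. The preceding bounds give $E\Delta\le CC_2^DN^{-\gamma_0}$, with $C_2$ depending only on $c$. For small $c_0$, this is $O(N^{-\gamma_0/2})$.

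Up to constants, the population criteria are $\omega(\pi_b(h-g)^2)$ and $\omega(\pi_b(h-w)^2)$. Let $\epsilon_g,\epsilon_w\le K$ be the best uniform approximation errors from $\mathcal P_D$. Then
$$\omega(\pi_b(\widehat g-g)^2)\le\epsilon_g^2+2\Delta,\qquad\omega(\pi_b(\widehat w-w)^2)\le\epsilon_w^2+2\Delta.$$
Since $\pi_bw=1$,
$$\vartheta-\omega(\widehat g)-\omega(\pi_b\widehat w(g-\widehat g))=\omega(\pi_b(w-\widehat w)(g-\widehat g)).$$
The Cauchy–Schwarz inequality now gives
$$E|\widehat\vartheta-\vartheta|\le\epsilon_w\epsilon_g+CN^{-\gamma_0/4}.$$
For large $D$, the best approximating polynomials belong to $\mathcal P_D$. The first two classical facts prove part (1).

*Lower bound.* We match moments, in the manner of Lepski, Nemirovski, and Spokoiny (1999). Let $U=S$ have the arcsine law $\mu$ on $[0,1]$, and put $x=2s-1$. Fix an integer $r>\max(\alpha,\beta)$, and set
$$n=2r+1+\lceil\log N\rceil,\qquad\varphi(s)=(1-x^2)^r\,\mathsf T_n(x).$$
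Then $\varphi$ is orthogonal in $L^2(\mu)$ to all polynomials of degree below $n-2r$. Since $\mathsf T_n^2=(1+\mathsf T_{2n})/2$, the number $\mu(\varphi^2)$ is a positive constant. The third classical fact and Leibniz' rule give $\|\varphi^{(j)}\|_\infty\le Cn^j$ for $j\le r$.

Let $a=\delta n^{-\alpha}$ and $a'=\delta n^{-\beta}$, with $\delta>0$ small. Give $b_0,b_1,b_2$ the probabilities $1/3$, $(1+a\varphi)/3$ and $(1-a\varphi)/3$. Under $b_0$, the state is kept with probability $1/2$ and is otherwise redrawn from $\mu$. Under $b_1$ and $b_2$ it is always redrawn.

The outcome is $\pm1$ and is conditionally independent of the next state. Its conditional mean is zero under $b_0$ and $b_2$. Under $b_1$, the mean is zero in the first model and $a'\varphi/(1+a\varphi)$ in the second.

The state is redrawn with probability $5/6$, whatever its value. So $\omega=\mu$, and the mixing coefficient at lag $t$ is at most $6^{1-t}$. The inequality in Assumption 6(ii) holds with constant $1/2$. By the chain rule and interpolation between derivative bounds, $w-3$ and $g$ have Hölder norms $O(\delta)$, of orders $\alpha$ and $\beta$. Both models therefore belong to $\mathcal C$.

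Since $\mu(\varphi)=0$, their targets differ by
$$\left|\mu\Big(\frac{a'\varphi}{1+a\varphi}\Big)\right|=aa'\,\mu\Big(\frac{\varphi^2}{1+a\varphi}\Big)\ge\frac{n^{-(\alpha+\beta)}}{C}.$$

From date 1 onward, cut the series into blocks at the times when the state is redrawn. The blocks are independent and identically distributed, and their length exceeds $j$ with probability $6^{-j}$. For a block of length $j$, the probability of any specified data differs between the models by $\mu(\varphi h)$, where $h$ is a polynomial of degree at most $j$. Indeed, the auxiliary readings contribute $j$ linear factors, and the models differ only in the final factor, through $\pi_{b_1}g=a'\varphi/3$.

The difference vanishes for $j<n-2r$. The first $N$ blocks cover the sample, so the total variation distance between the sample laws is at most $N6^{-(n-2r-1)}$, which tends to zero. For any estimator, the two risks sum to at least the difference of the targets times one minus this distance. This proves part (2). ∎

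### A.7 Proof of Theorem 7

Let the state be uniform on $[0,1]$, with orthonormal basis $e_0=1$ and $e_j(u)=\sqrt2\cos(j\pi u)$, $j\ge1$. Choose a permutation $\sigma$ of the positive integers that maps $\{j\ge1:j\not\equiv5\bmod10\}$ onto $\{10,20,\dots\}$. This is possible because both sets and both complements are infinite.

Put $\varepsilon_j=\varepsilon2^{-j-\sigma(j)}$. Under either policy, let the transition density be
$$1+\sum_{j\ge1}\varepsilon_j\,e_{\sigma(j)}(u)\,e_j(u').$$
The series and all its derivatives converge uniformly, and its absolute value is at most $\varepsilon$. The density is therefore smooth and positive, and it preserves the uniform law.

Its operator satisfies $P1=1$ and $Pe_j=\varepsilon_je_{\sigma(j)}$. Hence $P$ and its adjoint are injective, and $P$ has norm less than $\varepsilon$ on functions of mean zero. This proves (1) and (2).

Write $v=\cos(3\pi u)$, and set
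$$P(A_t=1|u)=\tfrac12+\tfrac14\cos(\pi u),\qquad P(B_t=1|u)=\tfrac12+\tfrac14v.$$
Let the outcome be $\pm1$, with conditional mean $0$ under policy $0$ and $v/(2+v)$ under policy $1$. Given the current state, draw the next state independently of these variables. The signal is one-to-one in $u$, and the policy probabilities are at least $1/4$. So Assumptions 1–4 hold apart from (2).

The conditional probability of each value of $(A_t,B_t,Y_{t+1})$ has the form
$$\chi(u)=\tfrac18\big(1\pm\tfrac12\cos\pi u\big)(1+zv)$$
for some constant $z$. This is $1/8$ plus a linear combination of $e_1,\dots,e_4$.

Let $\mathcal E$ be the linear span of $e_{10},e_{20},\dots$. If $f\in a+\mathcal E$ for a constant $a$, then $\chi f$ equals $a/8$ plus a combination of $e_j$ with $j\ge1$ and $j\not\equiv5\bmod10$. By the choice of $\sigma$,
$$P(\chi f)\in a/8+\mathcal E.$$
By induction, any specified sequence of $n$ observations has probability
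$$\langle1,P\chi_1P\chi_2\cdots P\chi_n1\rangle=8^{-n}.$$
This proves (3). Finally,
$$\lambda_{1,1}=\int_0^1\frac{\cos3\pi u}{2+\cos3\pi u}\,du=1-\frac2{\sqrt3}.$$
Under CI, the effect would equal the observed difference of means, which is zero. This proves (4). ∎
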